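\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\gradf}{\nabla f}
\newcommand{\hessf}{\nabla^2 f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Def}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\trace}{trace}

\title{The Metropolis-Adjusted Langevin Algorithm with a Random Step-Size Mixes at the Warm-Start Rate from Every Starting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

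\begin{document}
\maketitle

\begin{abstract}
We consider the Metropolis-adjusted Langevin algorithm (MALA) with a step-size that is drawn afresh at each iteration. Let the target on $\R^d$ be log-concave with log-Sobolev constant $\alpha$, and let $L$ and $\Upsilon$ bound the operator norm and the trace of the Hessian of its potential. We prove that the chain mixes in $\tilde O\big((L\Upsilon)^{1/2}/\alpha\big)$ iterations from \emph{every} starting point. The starting point, the accuracy and the dimension enter only through logarithms. This is the rate that Chen and Gatmiry obtained from a warm start. It is out of reach for a fixed step-size, which can need $\tilde\Omega(Ld/\alpha)$ iterations, and we show that no step-size distribution improves on it beyond logarithmic factors. A single step-size distribution attains it for all such targets at once, so the sampler needs no tuning. Without log-concavity, we obtain $\tilde O(Ld^{1/2}/\alpha)$ iterations from every point whose potential is within $\tilde O(d)$ of the minimum.
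\end{abstract}

\section{Introduction}

Chen and Gatmiry~\cite{CG23} asked whether two features of unadjusted Langevin algorithms survive a Metropolis correction: that isoperimetry suffices for fast mixing~\cite{VW19}, and that the trace of the Hessian can take the place of the dimension~\cite{FMZ22}. For a target $\mu\propto e^{-f}$ with Cheeger coefficient $\psi_\mu$, they bounded the mixing time of MALA by $\tilde O((L\Upsilon)^{1/2}/\psi_\mu^2)$, extending~\cite{CLA21,WSC22}. Their bound needs a warm start, which the two results that motivated it do not.

With a fixed step-size, some assumption on the start is unavoidable. For condition number $\kappa$, Lee, Shen and Tian~\cite{LST21} found, for every step-size, a target and an $e^d$-warm start from which MALA takes $\tilde\Omega(\kappa d)$ iterations, against $\tilde O(\kappa d^{1/2})$ from a warm start. The established remedy is to run a different algorithm first~\cite{AC24}.

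We show that the obstruction disappears once the step-size is random. Under a log-Sobolev inequality, MALA then samples a log-concave target in $\tilde O((L\Upsilon)^{1/2}/\alpha)$ iterations from every starting point. This holds when the step-size is uniform on a suitable interval. It also holds when the logarithm of the step-size is a standard Cauchy variable. That chain is reversible and time-homogeneous, and it uses no knowledge of $L$, $\Upsilon$, $\alpha$, the accuracy or the mode.

The closest earlier work is that of Qin~\cite{Qin26}, who proved that a uniformly random step-size gives a spectral gap $\tilde\Omega(1/(\kappa d^{1/2}))$ on strongly log-concave targets; see also~\cite{GLR26} on the robustness of random step-sizes. A spectral gap costs a factor $\log M$ from an $M$-warm start, so it yields $\tilde O(\kappa d^{3/2})$ iterations when $M=e^d$. Our bound depends on $M$ through $\log\log M$. Table~\ref{tab} summarizes the comparison. Scaling limits for the transient phase of MALA on Gaussian targets and their perturbations appear in~\cite{CRR05,KOS18}.

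Our results are about MALA itself. More elaborate samplers have a better dependence on $d$~\cite{CCRZ26,CCLZ26,Ope26}, and we claim no record for query complexity.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Reference & Step-size & Start & Iterations\\
\midrule
\cite{WSC22} & fixed & warm & $\kappa d^{1/2}$\\
\cite{CG23} & fixed & warm & $(L\Upsilon)^{1/2}/m$\\
\cite{LST20,LST21} & fixed & worst $e^d$-warm & $\kappa d$ (tight)\\
\cite{Qin26} & uniform & any $e^d$-warm & $\kappa d^{3/2}$\\
Theorems~\ref{thm:main} and~\ref{thm:lower} & uniform or log-Cauchy & any point & $(L\Upsilon)^{1/2}/m$ (tight)\\
\bottomrule
\end{tabular}
\caption{Mixing of MALA on $m$-strongly log-concave targets, up to logarithmic factors. Here $\kappa=L/m$, and $(L\Upsilon)^{1/2}/m\le\kappa d^{1/2}$.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $|v|$ for the Euclidean norm, and $|v|_A^2=v^\top Av$ for $A\succeq0$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Throughout, $\xi\sim\Normal(0,\Id)$ is independent of everything else.

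\subsection{Markov chain basics}

A probability measure $\nu$ is \emph{$M$-warm} if $\nu\le M\mu$. For a finite measure $\nu=\varphi\mu$ we write $\KL(\nu)=\int\varphi\log\varphi\,d\mu$. For a Markov kernel $P$ that preserves $\mu$, the \emph{mixing time} is
\[
\tmix(\epsilon,\mu_0)=\inf\{n\ge0:\tv(\mu_0P^n,\mu)\le\epsilon\}.
\]
Such a kernel preserves $M$-warmness, and it increases neither $\KL$ nor the total variation distance to $\mu$.

\subsection{MALA basics}

Given a state $x$ and a step-size $h$, put $\eta=(2h)^{1/2}$. MALA proposes $y=x-h\gradf(x)+\eta\xi$. Let $Q_h$ be the proposal kernel and $q_h$ its density. Put $V=\gradf(y)-\gradf(x)$, and let
\[
\beta(x,y)=f(x)-f(y)-\ip{\gradf(y)}{x-y}.
\]
Expanding the two Gaussian densities gives the \emph{energy error}
\begin{equation}\label{eq:Delta}
\Delta_h(x,\xi):=\log\frac{\mu(x)q_h(x,y)}{\mu(y)q_h(y,x)}=-\beta(x,y)+\frac\eta2\ip V\xi+\frac h4|V|^2 .
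\end{equation}
Lazy MALA draws $U$ uniformly from $[0,1]$ and moves to $y$ if $U\le\frac12\min\{1,e^{-\Delta_h}\}$. Otherwise it stays at $x$. In particular, it moves whenever $\Delta_h\le1$ and $U\le\frac16$. Its kernel $P_h$ is $\mu$-reversible.

For a probability measure $\lambda$ on $(0,\infty)$, \emph{MALA with step-size law $\lambda$} is the reversible chain with kernel $P=\int P_h\,\lambda(dh)$. Each iteration uses one evaluation of $f$ and one of $\gradf$.

\subsection{Assumptions on the target density}

We always assume the following two properties of $\mu\propto e^{-f}$.
\begin{itemize}
\item \emph{Smoothness:} $f\in C^2(\R^d)$ and $-L\Id\preceq\hessf_x\preceq L\Id$ for all $x$.
\item \emph{Log-Sobolev inequality:} for some $\alpha\in(0,L]$ and all probability measures $\nu=\varphi\mu$ with $\varphi\in C^1$,
\[
\KL(\nu)\le\frac1{2\alpha}\int|\nabla\log\varphi|^2\,d\nu .
\]
\end{itemize}
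An $m$-strongly log-concave target satisfies the second property with $\alpha=m$. We use three standard consequences of it~\cite{BGL14}. The target has finite moments of all orders. Its covariance is at most $\Id/\alpha$. The $\mu$-reversible kernel $R_t$ of the Langevin diffusion $dX_t=-\gradf(X_t)dt+\sqrt2\,dB_t$ satisfies $\KL(\nu R_t)\le e^{-2\alpha t}\KL(\nu)$.

When $f$ is convex, $\Upsilon\in[L,Ld]$ denotes an upper bound on $\sup_x\trace(\hessf_x)$. In that case we also use the classical inequality
\begin{equation}\label{eq:coco}
\beta(x,y)\ge\frac1{2L}|\gradf(x)-\gradf(y)|^2 .
\end{equation}

\section{Main results}

For a starting point $x_0\in\R^d$ and a tolerance $\epsilon\in(0,1)$, define
\[
d_0=d+f(x_0)-\inf f,\qquad \ell_0=\log\frac{eLd_0}{\alpha\epsilon}.
\]
In the next two theorems, $c_0$ and $c_1$ are universal constants.

\begin{theorem}\label{thm:main}
Suppose that $f$ is convex. Let $x_0\in\R^d$ and $\epsilon\in(0,1)$.
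\begin{enumerate}
\item[(a)] If the step-size is uniform on $(0,H)$ with $H=c_0/\max\{(L\Upsilon\ell_0)^{1/2},L\ell_0\}$, then
\[
\tmix(\epsilon,\delta_{x_0})\le c_1\frac{\max\{(L\Upsilon\ell_0)^{1/2},L\ell_0\}}{\alpha}\,\ell_0 .
\]
\item[(b)] If the logarithm of the step-size has the standard Cauchy distribution, then
\[
\tmix(\epsilon,\delta_{x_0})\le c_1\frac{(L\Upsilon)^{1/2}}{\alpha}\,\big(\ell_0+|\log L|\big)^6 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nonconvex}
Let $x_0\in\R^d$ and $\epsilon\in(0,1)$, with $f$ not necessarily convex. If the step-size is uniform on $(0,H)$ with $H=c_0/(Ld_0^{1/2}\ell_0)$, then
\[
\tmix(\epsilon,\delta_{x_0})\le c_1\frac{Ld_0^{1/2}}{\alpha}\,\ell_0^2 .
\]
\end{theorem}

The rate in Theorem~\ref{thm:main} is optimal up to logarithms, even if the step-size law may depend on the target.

\begin{theorem}\label{thm:lower}
There are universal constants $C,c$ with the following property. Let $L\ge4m>0$ and $\max\{2md,\,CL\log^2(L/m)\}\le\Upsilon\le Ld$. There is an $f$ with $m\Id\preceq\hessf\preceq L\Id$ and $\trace(\hessf)\le\Upsilon$ such that, for every step-size law $\lambda$, some $x_0$ with $d_0\le5d$ satisfies
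\[
\tmix(1/4,\delta_{x_0})\ge c\,\frac{(L\Upsilon)^{1/2}}{m\log(\Upsilon/m)} .
\]
\end{theorem}

Our isoperimetric assumption is stronger than the Cheeger inequality used in~\cite{CG23}. Under a Cheeger inequality alone, $\gradf$ may be bounded, and then the Langevin diffusion itself needs time linear in $|x_0|$. Note also that Theorem~\ref{thm:nonconvex} involves $d_0$ rather than a trace. We do not prove a trace bound without convexity.

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. The upper bounds follow from one statement about $M$-warm starts, in which $M$ may be very large. Replacing $f(x)$ by $f(x/\sqrt L)$ turns $(h,\Upsilon,\alpha)$ into $(Lh,\Upsilon/L,\alpha/L)$, so \textbf{from now on $L=1$}. We work with parameters $D,H>0$, $\omega\in(0,1]$ and $\ell\ge1$ that satisfy the following conditions.
\begin{enumerate}
\item[(A1)] Either $f$ is convex and $\Upsilon\le D$ (the \emph{convex case}), or the start is $M$-warm and $d+\log M\le D$ (the \emph{general case}).
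\item[(A2)] $\lambda([h/2,h])\ge\omega h/H$ for all $h\in[1/(8D),H]$.
\item[(A3)] $HD\ge1$, $\ H^2D\ell\le c_*\omega$, and $\ell\ge\log D$.
\end{enumerate}
Here $c_*$ is a sufficiently small universal constant, and the constants $C$ in Sections~\ref{sec:accept}--\ref{sec:entropy} do not depend on it. Condition (A3) implies
\begin{equation}\label{eq:sizes}
\frac{\ell}{c_*\omega}\le\frac1H\le D\le e^\ell .
\end{equation}
Thus $H$ and $\ell/D$ are small, and $C\ell^2\le e^\ell$. We use these facts without further comment.

\begin{proposition}\label{prop}
Let $\mu_0$ be $M$-warm and $\epsilon\in(0,1)$. Assume (A1)--(A3) and $e^\ell\ge\max\{\log(eM),1/\alpha,1/\epsilon\}$. Then $\tmix(\epsilon,\mu_0)\le C\ell/(\omega\alpha H)$.
\end{proposition}

The conductance arguments of~\cite{WSC22,CG23} discard the states with a low acceptance rate because these have small measure under $\mu$. Our chain may start at such a state. The first lemma says that it soon leaves these states and is unlikely to be at one afterwards.

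\begin{lemma}[Acceptance rate]\label{lem:accept}
Assume (A1)--(A3), and let $(X_n)$ be MALA with step-size law $\lambda$. For every $n\ge1/H$ and $h\in(0,H]$,
\[
\Prob\big(\Delta_h(X_n,\xi)>1\big)\le e^{-16\ell}.
\]
In the convex case, this holds for every initial distribution.
\end{lemma}

This lemma is the main new ingredient. Its proof, in Section~\ref{sec:accept}, uses no isoperimetry. The second lemma, proved in Section~\ref{sec:entropy}, turns a high acceptance rate into contraction of entropy.

\begin{lemma}[Entropy contraction]\label{lem:entropy}
Assume (A1) and (A3). Let $h\le H$ and $\delta=e^{-8\ell}$. If $\nu$ is $M$-warm and $\Prob_{X\sim\nu}(\Delta_h(X,\xi)>1)\le\delta^2$, then
\[
\KL(\nu P_h)\le\Big(1-\frac{\alpha h}{12}\Big)\KL(\nu)+C\delta\log\frac{eM}\delta .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\mu_n=\mu_0P^n$. By convexity, $\KL(\mu_{n+1})\le\int\KL(\mu_nP_h)\lambda(dh)$. Let $n\ge1/H$. Apply Lemmas~\ref{lem:accept} and~\ref{lem:entropy} for $h\in[H/2,H]$, a set of $\lambda$-measure at least $\omega$, and use $\KL(\mu_nP_h)\le\KL(\mu_n)$ for all other $h$. This gives
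\[
\KL(\mu_{n+1})\le\Big(1-\frac{\omega\alpha H}{24}\Big)\KL(\mu_n)+Ce^{-7\ell}.
\]
We have $\KL(\mu_n)\le\log M\le e^\ell$ and $1/(\omega\alpha H)\le e^{3\ell}$. After $\lceil72\ell/(\omega\alpha H)\rceil$ further iterations, the divergence is therefore at most $e^{-2\ell}+Ce^{-4\ell}\le2\epsilon^2$. Pinsker's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:nonconvex}]
We first show that the first move produces an $M$-warm law, and then choose the parameters. They will satisfy (A2) and (A3), with $D\ge\Upsilon$ in the convex case and $D\ge d_0$ in the general case.

\paragraph{The first move.} In the general case, $|\gradf(x_0)|^2\le2(f(x_0)-\inf f)\le8D$. So in both cases, Lemma~\ref{lem:onestep} below gives $\Prob(\Delta_h(x_0,\xi)\le1)\ge\frac12$ for $h\le1/(4D)$. By (A2) and (A3), the probability $a$ of leaving $x_0$ in one iteration satisfies
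\[
a\ge\frac1{12}\cdot\frac{\omega}{4HD}\ge H .
\]
Hence the first move occurs within $\lceil H^{-1}\log(4/\epsilon)\rceil$ iterations, except with probability $\epsilon/4$. Its time is independent of its step-size and its destination.

Choose $h_0$ with $\lambda((0,h_0))\le\epsilon H/4$. The first move has step-size at least $h_0$, except with probability $\epsilon/4$. Let $\mu_0$ be the law of its destination, conditioned on this event. For $h\ge h_0$, the density of a move from $x_0$ to $y$ is at most
\[
\frac{\mu(y)q_h(y,x_0)}{2\mu(x_0)}\le\frac{(4\pi h_0)^{-d/2}}{2\mu(x_0)}\,\mu(y).
\]
Gaussians maximize entropy for a given covariance, so $\sup\mu\ge(2\pi e/\alpha)^{-d/2}$. It follows that $\mu_0$ is $M$-warm with
\begin{equation}\label{eq:M}
\log M=f(x_0)-\inf f+\frac d2\log\frac{e}{2\alpha h_0}+\log\frac1H .
\end{equation}
If Proposition~\ref{prop} applies to $\mu_0$ with tolerance $\epsilon/2$, we conclude that $\tmix(\epsilon,\delta_{x_0})\le C\ell/(\omega\alpha H)$.

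\paragraph{Uniform step-sizes.} Put $\Lambda=\log(e/c_0)$, $\omega=\frac12$, $h_0=\epsilon H^2/4$ and $\ell=C_2\Lambda\ell_0$. Take $D=\Upsilon+1/H$ for Theorem~\ref{thm:main}(a), and $D=\ell d_0+1/H$ for Theorem~\ref{thm:nonconvex}. In both cases $\log(1/H)\le C\Lambda\ell_0$, and Eq.~\eqref{eq:M} gives $\log M\le C\Lambda\ell_0d_0$. For a large universal $C_2$, conditions (A1) and (A2) and all the lower bounds on $\ell$ then hold for every $c_0\le1$. Finally,
\[
H^2D\ell\le2c_0(C_2\Lambda)^2,
\]
which is at most $c_*\omega$ when $c_0$ is small.

\paragraph{Log-Cauchy step-sizes.} In this paragraph $L$ denotes the original smoothness constant, so that the rescaled $\log h$ is a Cauchy variable centered at $\log L$. Put $\ell_1=\ell_0+|\log L|$ and
\[
\ell=C_2\Lambda\ell_1,\quad \omega=\ell^{-2},\quad H=\frac{c_0}{\ell_1^3\Upsilon^{1/2}},\quad D=\Upsilon+\frac1H,\quad \log\frac1{h_0}=|\log L|+\frac4{\epsilon H}.
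\]
The Cauchy tail bound gives $\lambda((0,h_0))\le\epsilon H/4$. We have $\log(16D)\le C\Lambda\ell_1$, and Eq.~\eqref{eq:M} gives $\log\log(eM)\le C\Lambda\ell_1$. For large $C_2$, the lower bounds on $\ell$ therefore hold. So does (A2), because for $h\in[1/(8D),H]$,
\[
\lambda([h/2,h])\ge\frac{\log2}{\pi\big(1+(|\log L|+\log(16D))^2\big)}\ge\omega .
\]
Finally, $H^2D\ell/\omega\le2c_0(C_2\Lambda)^3\le c_*$ for small $c_0$. The resulting bound is $C\ell^3/(\alpha H)\le c_1\ell_1^6\Upsilon^{1/2}/\alpha$.
\end{proof}

\section{Acceptance rate control}\label{sec:accept}

Throughout this section and the next, we assume (A1)--(A3). Put $\rho=0$ in the convex case and $\rho=1$ in the general case, and let $A_x=\frac12(\hessf_x+\rho\Id)$. In both cases,
\begin{equation}\label{eq:A}
0\preceq A_x\preceq\Id,\qquad \trace A_x\le D,\qquad \trace\hessf_x\le D,\qquad\|\hessf_x\|_F^2\le D .
\end{equation}
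For $t>0$, let $y=x-t\gradf(x)+\sqrt{2t}\,\xi$ and define the \emph{deficit}
\[
\Def_t(x,\xi)=\Big(\trace A_y-\big|\xi-\sqrt{2t}\,\gradf(x)\big|^2_{A_y}\Big)_+\in[0,D].
\]

The plan is as follows. The energy error can only be large if the deficit is large. The deficit would be small if $\xi$ were independent of $y$. This is close to true when the chain has recently accumulated much more noise than one step contributes, because $y$ then says little about the last increment. Small steps are accepted from the outset, and they supply the noise that makes larger steps acceptable.

\subsection{Intermediate concentration results}\label{sub:inter}

The first lemma is an exponential form of the integration by parts used in~\cite{CG23}.

\begin{lemma}\label{lem:gauss}
Let $z,b\in\R^d$, $\sigma>0$ and $V=\gradf(z+\sigma\xi)-b$. For $0\le\theta\le1/(2\sigma)$,
\begin{align}
\E\exp\Big(\theta\big[\ip V\xi-\sigma\trace\hessf_{z+\sigma\xi}\big]-\frac{\theta^2}2|V|^2\Big)&\le e^{\theta^2\sigma^2D},\label{eq:g1}\\
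\E\exp\Big(\frac{\ip V\xi}{2\sigma}-\frac{|V|^2}{8\sigma^2}\Big)&\le e^D,\label{eq:g2}\\
\E\exp\Big(\frac{|\gradf(z+\sigma\xi)-\gradf(z)|^2}{4\sigma^2}\Big)&\le e^D.\label{eq:g3}
\end{align}
\end{lemma}

The second lemma reduces the energy error to the deficit. In the convex case, it needs no bound on the gradient.

\begin{lemma}\label{lem:onestep}
Let $h\le H$ and $x\in\R^d$. In the general case, assume that $|\gradf(x)|^2\le8D$. With probability at least $1-e^{-24\ell}$,
\[
\Delta_h(x,\xi)\le\frac14+\int_0^h\Def_t(x,\xi)\,dt .
\]
\end{lemma}

The third lemma concerns the unadjusted scheme. Given a grid $0=t_0<\dots<t_N=T$, a point $Y_0$ and a continuous path $B$, define
\begin{equation}\label{eq:euler}
Y_r=Y_{t_k}-(r-t_k)\gradf(Y_{t_k})+\sqrt2\,(B_r-B_{t_k}),\qquad r\in[t_k,t_{k+1}].
\end{equation}
Let $t=T-t_{N-1}$ be the length of the last step. For $s\in[t,T]$, define
\begin{equation}\label{eq:Theta}
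\Theta_s=\Big(\frac{\trace A_{Y_T}}s-\Big|\frac{B_T-B_{T-s}}s-\sqrt2\,\gradf(Y_{t_{N-1}})\Big|^2_{A_{Y_T}}\Big)_+ .
\end{equation}
Then $t\Theta_t$ is the deficit of the last step, and $\Theta_s\le D/s$.

\begin{lemma}\label{lem:window}
Let the grid and $Y_0$ be deterministic, and let $B$ be a standard Brownian motion. Let $t\le s<s'\le\min\{T,\frac12\}$ and $\log N\le K\le D$. With probability at least $1-3e^{-K}$,
\[
\Theta_s\le\Theta_{s'}+\frac Cs\big(\sqrt{DK}+s'D\big).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:accept}}

We construct iteration $k$, which leads from $X_k$ to $X_{k+1}$, from three independent inputs: a step-size $h_k\sim\lambda$, a uniform variable $U_k$, and a Brownian motion $B^k$. The proposal noise is $\xi_k=B^k(h_k)/\sqrt{h_k}$. Let $S_n(j)$ be the sum of $h_k$ over those $k\in\{n-j,\dots,n-1\}$ at which the chain moves.

A \emph{scale} is a number $h=2^{-r}H>1/(8D)$, where $r\ge0$ is an integer. There are at most $C\ell$ scales, and the smallest one, $h_\circ$, is at most $1/(4D)$. For a scale $h>h_\circ$, let $I_h$ be the power of two in $[4hD,8hD)$, and put
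\[
j_{h,i}=\Big\lceil\frac{2400H}{\omega h}(i+\ell)\Big\rceil,\qquad i=1,2,4,\dots,I_h .
\]
There are at most $C\ell$ values of $i$. The reciprocals of the scales $h>h_\circ$ sum to at most $8D$, so (A3) gives
\begin{equation}\label{eq:n0}
n_0:=\sum_{h>h_\circ}j_{h,I_h}\le\frac{CHD\ell}\omega\le\frac{Cc_*}H\le\frac1{2H}.
\end{equation}
The following event says that the recent past contains enough noise for scale $h$:
\[
\W_n(h)=\big\{n\ge j_{h,I_h}\text{ and }S_n(j_{h,i})\ge ih\text{ for }i=1,2,4,\dots,I_h\big\}.
\]
We let $\W_n(h_\circ)$ be the whole probability space.

\paragraph{Step 1: recent noise makes the deficit small.} We claim that for every $n$, every scale $h$ and every fixed $t\in(0,h]$,
\begin{equation}\label{eq:step1}
\Prob\Big(\W_n(h),\ \Def_t(X_n,\xi)>\frac1{2h}\Big)\le C\ell e^{-25\ell}.
\end{equation}
For $h=h_\circ$ this is clear, since $\Def_t\le D$. Let $h>h_\circ$.

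Concatenate the paths $B^k|_{[0,h_k]}$ of the iterations $k<n$ at which the chain moved. Then append a Brownian path of duration $t$ with total increment $\sqrt t\,\xi$. The scheme~\eqref{eq:euler} driven by this path from $X_0$ has its last step starting at $X_n$. Hence Eq.~\eqref{eq:Theta} defines random variables $\Theta_s$ with $t\Theta_t=\Def_t(X_n,\xi)$.

The concatenated path is not a Brownian motion, because the Metropolis rule selected its pieces. We deal with this by a union bound over all possible selections, taken separately for each length of the past.

Fix $i$, and put $j=j_{h,i}$, $K=j+25\ell$ and $s'=t+ih$. Let $s=t$ if $i=1$, and $s=t+ih/2$ otherwise. By Eqs.~\eqref{eq:sizes} and~\eqref{eq:n0},
\[
\frac ts\le\frac2i,\qquad s'\le2ih\le16H^2D\le\frac12,\qquad K\le D,\qquad K\le\frac{CH\ell i}{\omega h}.
\]
We may assume $n\ge j$. Condition on $X_{n-j}$ and $h_{n-j},\dots,h_{n-1}$. Let $\mathcal I\subseteq\{n-j,\dots,n-1\}$ be a fixed set with $\sum_{k\in\mathcal I}h_k\ge ih$. Run the scheme~\eqref{eq:euler} from $X_{n-j}$, using the pieces indexed by $\mathcal I$ and then the appended piece. This driving path is a Brownian motion, and the grid has at most $j+1$ steps. So Lemma~\ref{lem:window} applies to it.

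There are at most $2^j$ sets $\mathcal I$. The conclusion of Lemma~\ref{lem:window} therefore holds for all of them at once, except with probability $3\cdot2^je^{-K}\le3e^{-25\ell}$. On $\W_n(h)$, the set of actual moves is one of these sets, and it yields the actual values of $\Theta_s$ and $\Theta_{s'}$. Thus, on $\W_n(h)$ and outside the exceptional event,
\[
t\Theta_s-t\Theta_{s'}\le\frac Ci\big(\sqrt{DK}+ihD\big)\le C\sqrt{\frac{HD\ell}{\omega hi}}+ChD .
\]
Summing over $i=1,2,4,\dots,I_h$, the left-hand side telescopes. The last term satisfies $t\Theta_{t+I_hh}\le D/I_h\le1/(4h)$. By (A3),
\[
h\,\Def_t(X_n,\xi)\le\frac14+C\sqrt{\frac{hHD\ell}\omega}+Ch^2D\ell\le\frac14+C\sqrt{c_*}\le\frac12 .
\]
This proves Eq.~\eqref{eq:step1}.

\paragraph{Step 2: recent noise makes the energy error small.} Since $\Def_t\le D\le e^\ell$, Eq.~\eqref{eq:step1} gives
\[
\E\Big[\mathbf 1_{\W_n(h)}\int_0^h\Big(\Def_t(X_n,\xi)-\frac1{2h}\Big)_+dt\Big]\le C\ell e^{-24\ell}.
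\]
By Markov's inequality, $\int_0^h\Def_t\,dt\le\frac34$ on $\W_n(h)$, except with probability $C\ell e^{-24\ell}$.

In the general case we also need a bound on the gradient, for which we recall a known argument (see~\cite{Neg22}). Smoothness and the identity $\int e^{-f(x+v)}dx=\int e^{-f(x)}dx$ give $\E_\mu e^{-\ip{\gradf}v}\le e^{|v|^2/2}$. Averaging over $v\sim\Normal(0,\Id/2)$ gives $\E_\mu e^{|\gradf|^2/4}\le2^{d/2}$. By warmness and (A1),
\[
\Prob\big(|\gradf(X_n)|^2>8D\big)\le M2^{d/2}e^{-2D}\le e^{-D}.
\]
In both cases, Lemma~\ref{lem:onestep} now shows that for every $n$, every scale $h$ and every $h'\in(0,h]$,
\begin{equation}\label{eq:step2}
\Prob\big(\W_n(h),\ \Delta_{h'}(X_n,\xi)>1\big)\le e^{-22\ell}.
\end{equation}

\paragraph{Step 3: each scale supplies the noise for the next.} Call iteration $k$ \emph{$h$-favorable} if $h_k\in[h/4,h/2]$ and $U_k\le\frac16$. For a scale $h>h_\circ$, these events are independent over $k$. By (A2), each has probability at least $\omega h/(12H)$. Consider the following two properties.
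\begin{enumerate}
\item[(i)] For all $k<n_0$ and all scales $h$: if $\W_k(h)$ holds and $h_k\le h$, then $\Delta_{h_k}(X_k,\xi_k)\le1$.
\item[(ii)] For all scales $h>h_\circ$ and all $i$: every block of $j_{h,i}$ consecutive iterations before $n_0$ contains at least $4i$ iterations that are $h$-favorable.
\end{enumerate}
The variables $h_k$ and $\xi_k$ are independent of each other and of the past. By Eq.~\eqref{eq:step2}, property (i) fails with probability at most $C\ell n_0e^{-22\ell}$. Each count in (ii) is binomial with mean at least $200(i+\ell)$. By the Chernoff bound, (ii) fails with probability at most $C\ell^2n_0e^{-25\ell}$. Since $n_0\le e^\ell$, both properties hold except with probability $e^{-19\ell}$.

Suppose that both hold. Define $n(h_\circ)=0$ and $n(h)=n(h/2)+j_{h,I_h}$, so that $n(H)=n_0$. We show by induction on the scale that $\W_n(h)$ holds for $n(h)\le n\le n_0$. This is trivial for $h_\circ$. Assume it for $h/2$. By (i), every $h$-favorable iteration $k\in[n(h/2),n_0)$ is a move, and its step-size is at least $h/4$. By (ii), $S_n(j_{h,i})\ge ih$ for all $i$ and all $n\in[n(h),n_0]$. This completes the induction.

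Hence $\Prob(\W_{n_0}(H))\ge1-e^{-19\ell}$, and Eq.~\eqref{eq:step2} gives the claimed bound at time $n_0$. For $n\ge1/H\ge n_0$, restart the chain at time $n-n_0$. In the general case, the law at that time is still $M$-warm. \qed

\section{Proof of results in Section~\ref{sub:inter}}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We use the Gaussian change of variables formula, as in Ramer~\cite{Ram74}. The Jacobian of $\xi\mapsto\theta V$ is $\theta\sigma\hessf_{z+\sigma\xi}$, which has operator norm at most $\frac12$. So $\xi\mapsto\xi-\theta V$ is a $C^1$ diffeomorphism of $\R^d$, and
\[
\E\Big[\exp\Big(\theta\ip V\xi-\frac{\theta^2}2|V|^2\Big)\det\big(\Id-\theta\sigma\hessf_{z+\sigma\xi}\big)\Big]=1 .
\]
We have $\log(1-a)\ge-a-a^2$ for $|a|\le\frac12$. Together with Eq.~\eqref{eq:A}, this gives Eq.~\eqref{eq:g1}. Taking $\theta=1/(2\sigma)$ and bounding the trace by $D$ gives Eq.~\eqref{eq:g2}.

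For Eq.~\eqref{eq:g3}, take $b=\gradf(z)$. In the convex case, adding Eq.~\eqref{eq:coco} for the two orders of its arguments gives $\sigma\ip V\xi\ge|V|^2$, so Eq.~\eqref{eq:g2} applies. In the general case, $|V|\le\sigma|\xi|$ and $\E e^{|\xi|^2/4}=2^{d/2}\le e^D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
Let $g=\gradf(x)$. Following~\cite{CG23}, we join $x$ to the proposal $y$ by the leapfrog parabola
\[
z_u=x+u\eta\xi-u^2hg,\qquad u\in[0,1].
\]
Put $V_u=\gradf(z_u)-g$ and
\[
\Psi(u)=f(z_u)-f(x)-\ip g{z_u-x}-\frac u2\ip{V_u}{\dot z_u}.
\]
Then $\Psi(0)=0$, and Eq.~\eqref{eq:Delta} reads $\Delta_h=\Psi(1)+\frac h4|V_1|^2$. Since $\dot z_u=\eta(\xi-u\eta g)$ and $\dot z_u-u\ddot z_u=\eta\xi$,
\[
\Psi'(u)=\frac\eta2\ip{V_u}\xi-uh\,(\xi-u\eta g)^\top\hessf_{z_u}(\xi-u\eta g).
\]
Define $J_u=\ip{V_u}\xi-u\eta\trace\hessf_{z_u}$. We integrate $\Psi'$, write $\hessf=2A-\rho\Id$, and substitute $t=u^2h$. This gives
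\begin{equation}\label{eq:split}
\Delta_h\le\int_0^h\Def_t\,dt+\frac\rho2\int_0^h\big(|\xi-\sqrt{2t}\,g|^2-d\big)dt+\frac\eta2\int_0^1J_u\,du+\frac h4|V_1|^2 .
\end{equation}
We claim that, except with probability $Ce^{-25\ell}$,
\begin{equation}\label{eq:Vsmall}
\Delta_h\le0\qquad\text{or}\qquad|V_1|^2+\int_0^1|V_u|^2du\le ChD .
\end{equation}

\paragraph{The general case.} By standard Gaussian tail bounds, $|\xi|^2\le d+C\sqrt{D\ell}$ and $|\ip g\xi|\le C\sqrt{D\ell}$, except with probability $Ce^{-25\ell}$. Then $|V_u|\le\eta|\xi|+h|g|\le C\sqrt{hD}$, which gives Eq.~\eqref{eq:Vsmall}. On the same event, the second term of Eq.~\eqref{eq:split} is at most $Ch\sqrt{D\ell}+Ch^2D$.

\paragraph{The convex case.} The second term of Eq.~\eqref{eq:split} vanishes. By Eq.~\eqref{eq:g2}, $\frac\eta2\ip{V_1}\xi\le\frac18|V_1|^2+4hD$ except with probability $e^{-D}$. Equations~\eqref{eq:Delta} and~\eqref{eq:coco} then give
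\[
\Delta_h\le-\tfrac12\beta(x,y)+4hD .
\]
Suppose that $\Delta_h>0$, so that $\beta(x,y)\le8hD$. Let $w_u=x+u^2(y-x)$. The function $\beta(\cdot,y)$ is convex, nonnegative and zero at $y$, so $\beta(w_u,y)\le8hD$. By Eq.~\eqref{eq:coco},
\[
|V_1|\le4\sqrt{hD}\qquad\text{and}\qquad|\gradf(w_u)-g|\le8\sqrt{hD}.
\]
It remains to compare $z_u$ with $w_u$. With the deterministic point $c_u=x-u^2hg$, we have $z_u=c_u+u\eta\xi$ and $w_u=c_u+u^2\eta\xi$. By Eq.~\eqref{eq:g3} and Jensen's inequality in $u$, each of
\[
\int_0^1|\gradf(z_u)-\gradf(c_u)|^2du\qquad\text{and}\qquad\int_0^1|\gradf(w_u)-\gradf(c_u)|^2du
\]
is at most $16hD$, except with probability $e^{-D}$. The triangle inequality gives Eq.~\eqref{eq:Vsmall}.

\paragraph{Conclusion.} Apply Eq.~\eqref{eq:g1} with $\sigma=u\eta$ and $\theta=\sqrt{\ell/D}/(2\eta)$, followed by Jensen's inequality in $u$. Except with probability $e^{-25\ell}$,
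\[
\theta\int_0^1J_u\,du\le\frac{\theta^2}2\int_0^1|V_u|^2du+26\ell .
\]
If $\Delta_h\le0$, there is nothing to prove. Otherwise, Eq.~\eqref{eq:Vsmall} bounds the right-hand side by $C\ell$. The last three terms of Eq.~\eqref{eq:split} then sum to at most $Ch\sqrt{D\ell}+Ch^2D\le C\sqrt{c_*}\le\frac14$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $a=T-s'$, and condition on $B$ up to time $a$. We will use twice that, for $b\ge0$, the function $r\mapsto(b^2-r^2)_+$ is $2b$-Lipschitz on $\R$.

\paragraph{Making the drift deterministic.} Let $\bar Y$ be the scheme~\eqref{eq:euler} driven by the path $B$ stopped at time $a$. It is deterministic under our conditioning. Define the adapted process
\[
e_r=\gradf(Y_{t_k})-\gradf(\bar Y_{t_k}),\qquad r\in[t_k,t_{k+1}),
\]
which vanishes when $t_k\le a$. For $r\in[a,T]$,
\begin{equation}\label{eq:Ybar}
Y_r=\bar Y_r+\sqrt2\,(B_r-B_a)-\int_a^re_v\,dv .
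\end{equation}
By smoothness,
\[
\sup_r|e_r|\le\max_{a<t_k<T}\big|\gradf\big(\bar Y_{t_k}+\sqrt2(B_{t_k}-B_a)\big)-\gradf(\bar Y_{t_k})\big|+s'\sup_r|e_r| .
\]
By Eq.~\eqref{eq:g3}, each term of the maximum exceeds $(8s'(D+2K))^{1/2}$ with probability at most $e^{-2K}$. There are at most $e^K$ terms, and $s'\le\frac12$. So the event
\[
\mathcal G=\big\{\sup\nolimits_r|e_r|\le\bar e\big\},\qquad\bar e=10\sqrt{s'D},
\]
has probability at least $1-e^{-K}$.

For $r\in[a,T]$, put $\tilde B_r=B_r-2^{-1/2}\int_a^re_v\mathbf 1\{|e_v|\le\bar e\}\,dv$. Define $\tilde\Theta_s$ and $\tilde\Theta_{s'}$ by Eq.~\eqref{eq:Theta} after three replacements: $B$ by $\tilde B$, $Y_{t_{N-1}}$ by $\bar Y_{t_{N-1}}$, and $Y_T$ by
\[
\tilde Y=\bar Y_T+\sqrt2\,(\tilde B_T-\tilde B_a).
\]
On $\mathcal G$, Eq.~\eqref{eq:Ybar} shows that $\tilde Y=Y_T$, so the matrix in Eq.~\eqref{eq:Theta} is unchanged. The vector changes by at most $3\bar e$. Therefore, on $\mathcal G$,
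\begin{equation}\label{eq:tilde}
|\Theta_s-\tilde\Theta_s|+|\Theta_{s'}-\tilde\Theta_{s'}|\le12\,\bar e\sqrt{D/s}\le\frac{Cs'D}s .
\end{equation}

By Girsanov's theorem, $\tilde B$ is a Brownian motion on $[a,T]$ under an equivalent measure $\tilde\Prob$. The shift has squared $L^2$ norm at most $50s'^2D$, so $\E[d\Prob/d\tilde\Prob]\le e^{50s'^2D}$. By the Cauchy--Schwarz inequality, every event $F$ satisfies
\begin{equation}\label{eq:girsanov}
\Prob(F)^2\le e^{50s'^2D}\,\tilde\Prob(F).
\end{equation}

\paragraph{The Brownian bridge.} Under $\tilde\Prob$,
\[
\frac{\tilde B_T-\tilde B_{T-s}}s=\frac{\tilde B_T-\tilde B_a}{s'}+\tau W,\qquad\tau^2=\frac1s-\frac1{s'},
\]
where $W\sim\Normal(0,\Id)$ is independent of $\tilde B_T-\tilde B_a$. Condition on $\tilde B_T-\tilde B_a$. This fixes the matrix $A=A_{\tilde Y}$ and a vector $v$ such that
\[
\tilde\Theta_{s'}=\Big(\frac{\trace A}{s'}-|v|_A^2\Big)_+,\qquad\tilde\Theta_s=\Big(\frac{\trace A}s-|v+\tau W|_A^2\Big)_+ .
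\]
Let $K'=2K+50s'^2D\le15D$. We have $\|A\|_F^2\le D$ and $|Av|\le|v|_A$. The lower tail bound $\Prob(W^\top AW<\trace A-2\|A\|_F\sqrt{K'})\le e^{-K'}$ of~\cite[Lemma~1]{LM00} and the Gaussian tail bound give
\[
|W|_A^2\ge\trace A-2\sqrt{DK'}\qquad\text{and}\qquad v^\top AW\ge-\sqrt{2K'}\,|v|_A ,
\]
except with $\tilde\Prob$-probability $2e^{-K'}$. These inequalities imply
\[
|v+\tau W|_A^2\ge\big(|v|_A-\tau\sqrt{2K'}\big)^2+\tau^2\trace A-2\tau^2\big(K'+\sqrt{DK'}\big).
\]
Consequently,
\[
\tilde\Theta_s-\tilde\Theta_{s'}\le2\sqrt{D/s'}\;\tau\sqrt{2K'}+2\tau^2\big(K'+\sqrt{DK'}\big)\le\frac Cs\big(\sqrt{DK}+s'D\big).
\]
By Eq.~\eqref{eq:girsanov}, this fails with $\Prob$-probability at most $\sqrt2\,e^{-K}$. Combining it with Eq.~\eqref{eq:tilde} proves the lemma.
\end{proof}

\section{Entropy contraction}\label{sec:entropy}

We now prove Lemma~\ref{lem:entropy}. Where the gradient is moderate, we compare MALA with the Langevin diffusion, an idea taken from~\cite{CLA21}. Where the gradient is large this comparison fails, but the gradient step alone removes a large amount of entropy.

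For $p\in[0,1]$, write $\zeta_M(p)=p\log(eM/p)$, which is increasing in $p$. Suppose that $\nu$ is a probability measure and that a measure $\sigma\le\nu$ has mass $1-p$. Superadditivity of $a\mapsto a\log a$ and Jensen's inequality give
\begin{equation}\label{eq:sub}
\KL(\sigma)\le\KL(\nu)-\KL(\nu-\sigma)\le\KL(\nu)+p\log(1/p).
\end{equation}
If $\nu$ is $M$-warm, then also $\KL(\nu)\le\KL(\sigma)+p\log(eM)$, because $a\log a$ has derivative at most $\log(eM)$ on $(0,M]$. Taking $\sigma=\nu_1\wedge\nu_2$, we obtain
\begin{equation}\label{eq:cont}
\KL(\nu_1)\le\KL(\nu_2)+\zeta_M\big(\tv(\nu_1,\nu_2)\big)\qquad\text{if $\nu_1$ is $M$-warm.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\Omega=\{x:h|\gradf(x)|^2\le D\}$. In the first two parts of the proof, $M$ is arbitrary, $\nu$ is $M$-warm, and we assume only that $\Prob_{X\sim\nu}(\Delta_h(X,\xi)>1)\le\delta$.

\paragraph{Measures supported on $\Omega$.} Let $x\in\Omega$ and $g=\gradf(x)$, and run the Langevin diffusion $(X_t)$ from $x$. Put $\phi(t)=|\gradf(X_t)-g|$ and $b(t)=|\gradf(x+\sqrt2B_t)-g|$. By smoothness,
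\[
\phi(t)\le b(t)+t|g|+\int_0^t\phi(r)\,dr .
\]
By Eq.~\eqref{eq:g3} and Jensen's inequality, $\int_0^hb^2\le16h^2D$ except with probability $e^{-D}$. Taking norms in $L^2[0,h]$ then gives $\int_0^h\phi^2\le100h^2D$.

By Girsanov's theorem, the path law with constant drift $-g$ has density $\exp(N_h-\frac12\langle N\rangle_h)$ with respect to that of the diffusion, where $N$ is a continuous martingale with $\langle N\rangle_h=\frac12\int_0^h\phi^2$. The exponential martingale inequality gives
\[
\Prob\big(N_h\le-\tfrac12,\ \langle N\rangle_h\le50h^2D\big)\le\exp\big(-1/(400h^2D)\big).
\]
By (A3), the density is therefore at least $\frac12$ except with probability $\delta$. Hence
\begin{equation}\label{eq:RQ}
R_h(x,S)\le2Q_h(x,S)+\delta\qquad\text{for all $x\in\Omega$ and all Borel sets $S$.}
\end{equation}

Let $r(x,y)$ be the density of $R_h$, and let $k(x,y)=q_h(x,y)\min\{1,e^{-\Delta_h}\}$. Both satisfy detailed balance, and so does $\tilde k=\max\{k,r/6\}$. Let $\tilde P$ be the reversible kernel that moves with density $\tilde k/2$ and otherwise stays in place. It is a mixture of $R_h$, with weight $\frac1{12}$, and another kernel that preserves $\mu$. Thus
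\[
\KL(\nu\tilde P)\le\Big(\frac{e^{-2\alpha h}}{12}+\frac{11}{12}\Big)\KL(\nu)\le\Big(1-\frac{\alpha h}{12}\Big)\KL(\nu).
\]
We have $k\ge q_h/3$ where $\Delta_h\le1$. Applying Eq.~\eqref{eq:RQ} to $S=\{y:r/6>k\}$ gives
\[
\int(r/6-k)_+\,dy\le\frac\delta6+\frac13\Prob\big(\Delta_h(x,\xi)>1\big),\qquad x\in\Omega .
\]
So $\tv(\nu P_h,\nu\tilde P)\le\delta$, and Eq.~\eqref{eq:cont} yields
\begin{equation}\label{eq:tame}
\KL(\nu P_h)\le\Big(1-\frac{\alpha h}{12}\Big)\KL(\nu)+\zeta_M(\delta).
\end{equation}

\paragraph{Measures supported on $\Omega^c$.} Let $G=\E_\nu|\gradf|^2$, so that $D\le hG$. As in~\cite{Wib18}, we split the proposal into a gradient step and a heat flow. Let $\nu_0$ be the image of $\nu$ under the diffeomorphism $x\mapsto x-h\gradf(x)$. Let $\nu_t=\nu_0*\Normal(0,2t\Id)$, so that $\nu_h=\nu Q_h$. A change of variables and Eq.~\eqref{eq:A} give
\begin{align*}
\KL(\nu_0)-\KL(\nu)&=\E_\nu\big[f(x-h\gradf(x))-f(x)-\log\det(\Id-h\hessf_x)\big]\\
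&\le-h(1-h/2)G+2hD\le-h(1-3h)G .
\end{align*}
By Eq.~\eqref{eq:g3}, for $t\le h$,
\[
\big(\E_{\nu_t}|\gradf|^2\big)^{1/2}\le(1+h)\sqrt G+\sqrt{8hD}\le(1+4h)\sqrt G .
\]
Write $v_t=\nabla\log(d\nu_t/d\mu)$. De Bruijn's identity, Young's inequality and the log-Sobolev inequality give
\[
\frac d{dt}\KL(\nu_t)=-\E_{\nu_t}\ip{v_t}{v_t-\gradf}\le-\alpha\KL(\nu_t)+\frac12(1+4h)^2G .
\]
We integrate over $[0,h]$. Since $h$ is small and $\alpha\le1$,
\begin{equation}\label{eq:ula}
\KL(\nu Q_h)\le e^{-\alpha h}\KL(\nu)-\frac{hG}4\le\Big(1-\frac{\alpha h}2\Big)\KL(\nu)-\frac D4 .
\end{equation}

We transfer this decrease to MALA. Let $\varphi$ and $\varphi'$ be the densities of $\nu$ and $\nu P_h$ with respect to $\mu$, and let $Z(x,y)=\log\varphi(x)-\log\varphi'(y)$. Under $\nu(dx)P_h(x,dy)$, we have $\E Z=\KL(\nu)-\KL(\nu P_h)$. We also have $\E e^{-Z}\le1$, by invariance of $\mu$.

Let $\Gamma$ be the restriction of $\nu(dx)Q_h(x,dy)$ to $\{\Delta_h\le1\}$. It has mass $1-p$ with $p\le\delta$, and $\Gamma/6\le\nu(dx)P_h(x,dy)$. Since $z+e^{-z}-1\ge\max\{0,z-1\}$,
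\[
\KL(\nu)-\KL(\nu P_h)\ge\E\big[Z+e^{-Z}-1\big]\ge\frac16\Big(\int Z\,d\Gamma-1\Big).
\]
By warmness, $\int\log\varphi(x)\,d\Gamma\ge\KL(\nu)-p\log M$. Let $\sigma\le\nu Q_h$ be the second marginal of $\Gamma$. The inequality $\log a\le a-1$ and Eq.~\eqref{eq:sub} give
\[
\int\log\varphi'\,d\sigma\le\KL(\sigma)+p\le\KL(\nu Q_h)+p\log(e/p).
\]
So $\int Z\,d\Gamma\ge\KL(\nu)-\KL(\nu Q_h)-\zeta_M(\delta)$. With Eq.~\eqref{eq:ula}, we obtain
\begin{equation}\label{eq:wild}
\KL(\nu P_h)\le\Big(1-\frac{\alpha h}{12}\Big)\KL(\nu)-\frac{D-4}{24}+\zeta_M(\delta).
\end{equation}

\paragraph{General measures.} Let $\nu$ be as in the lemma. Write $\nu=p_1\nu^1+p_2\nu^2$, where $\nu^1$ and $\nu^2$ are the conditional laws on $\Omega$ and $\Omega^c$. These sets are disjoint, so
\[
\sum_ip_i\KL(\nu^i)=\KL(\nu)+\sum_ip_i\log\frac1{p_i}\le\KL(\nu)+p_2\log\frac e{p_2}.
\]
If $p_i>\delta$, then $\nu^i$ is $(M/\delta)$-warm and $\Prob_{X\sim\nu^i}(\Delta_h>1)\le\delta$, so Eq.~\eqref{eq:tame} or Eq.~\eqref{eq:wild} applies to it. If $p_i\le\delta$, we use $\KL(\nu^iP_h)\le\KL(\nu^i)$ and $p_i\KL(\nu^i)\le\zeta_M(\delta)$. Convexity of $\KL$ now gives
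\[
\KL(\nu P_h)\le\Big(1-\frac{\alpha h}{12}\Big)\KL(\nu)+C\zeta_M(\delta)+p_2\Big(\log\frac e{p_2}-\frac{D-4}{24}\mathbf 1\{p_2>\delta\}\Big).
\]
If $p_2\le\delta$, the last term is at most $\zeta_M(\delta)$. Otherwise it is nonpositive, because $(D-4)/24\ge1+8\ell$ by Eq.~\eqref{eq:sizes}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We use a Gaussian with a cosine perturbation, of the kind used for fixed step-sizes in~\cite{CLA21,WSC22}, and check that it rejects all large step-sizes simultaneously. Recall that $L=1$. Put $k=\lfloor\Upsilon/2\rfloor<d$ and $b=k^{1/4}$, and define
\[
f(x)=\sum_{i\le k}\phi(x_i)+\frac m2\sum_{i>k}x_i^2,\qquad\phi(u)=\frac{u^2}4-\frac{\cos bu}{4b^2}.
\]
Since $\phi''\in[\frac14,\frac34]$, the Hessian of $f$ satisfies the required bounds.

\paragraph{Large steps are rejected.} Let $u$ have density proportional to $e^{-\phi}$, and let $v$ be its MALA proposal with step-size $h$. Let $\pi(u,v)$ be their joint density, and put $\mathsf a=\iint\sqrt{\pi(u,v)\pi(v,u)}\,du\,dv$. By the product structure and $\min\{s,t\}\le\sqrt{st}$, the stationary chain with kernel $P_h$ moves with probability at most $\mathsf a^k$.

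The function $F(u,v)=(v-u)(\sin bu+\sin bv)$ is antisymmetric. The Cauchy--Schwarz inequality gives
\[
(2\E F)^2=\Big(\iint F\,\big(\pi(u,v)-\pi(v,u)\big)\,du\,dv\Big)^2\le8(1-\mathsf a)\,\E F^2 .
\]
We have $\E\phi'(u)^2=\E\phi''(u)\le1$, so $\E F^2\le4(2h+h^2)$.

Let $\theta=1/(4b^2)$. The law of $u$ is a centered Gaussian reweighted by $e^{\theta\cos bu}$. Under that Gaussian, $\cos bu$ has positive mean and $\cos^2bu$ has mean at least $\frac12$. Since $se^{\theta s}\ge s+\theta e^{-\theta}s^2$ for $|s|\le1$, we get $\E\cos bu\ge\theta e^{-2\theta}/2\ge1/(16b^2)$. Integration by parts then gives
\[
\E[(v-u)\sin bu]=-hb\,\E\cos bu\le-\frac h{16b}.
\]
On the other hand,
\[
\big|\E[(v-u)e^{\mathrm ibv}\mid u]\big|=|-h\phi'(u)+2\mathrm ihb|\,e^{-hb^2},
\]
so $|\E[(v-u)\sin bv]|\le3hb\,e^{-hb^2}$. If $hb^2\ge\log(96b^2)$, it follows that $|\E F|\ge h/(32b)$. Then $1-\mathsf a\ge c\min\{h,1\}/b^2$, and
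\[
\mathsf a^k\le\exp\big(-c\sqrt k\min\{h,1\}\big).
\]
Let $h_*=C_3\log(k/m)/\sqrt k$, with $C_3$ a large universal constant. The assumption on $\Upsilon$ ensures that $h_*\le1$. For every $h\ge h_*$, the probability of a move is thus at most $(m/k)^2$.

\paragraph{The last coordinate moves slowly.} Let $Z_n$ be the last coordinate of the stationary chain, so that $Z_n\sim\Normal(0,1/m)$. Given a step-size $h\le h_*$, we have $\E(Z_1-Z_0)^2\le2h+mh^2\le3h_*$. Given $h>h_*$, the Cauchy--Schwarz inequality yields
\[
\E(Z_1-Z_0)^2\le\frac mk\big(\E(Z_1-Z_0)^4\big)^{1/2}\le\frac7k\le7h_* .
\]
So $\E(Z_1-Z_0)^2\le7h_*$ for every $\lambda$. The kernel $P$ is self-adjoint, and $1-s^n\le n(1-s)$ on $[-1,1]$. The spectral theorem therefore gives $\E(Z_n-Z_0)^2\le7nh_*$.

Take $n=\lfloor c/(mh_*)\rfloor$ with $c$ small. The probability that $Z_n$ and $Z_0$ have different signs is at most
\[
\Prob\Big(|Z_0|\le\frac1{20\sqrt m}\Big)+400m\cdot7nh_*\le\frac1{10}.
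\]
By convexity, $\E_\mu f-\inf f\le\E_\mu\ip{\gradf(x)}x=d$. Two applications of Markov's inequality now give a point $x_0$ with $f(x_0)-\inf f\le4d$ from which the sign at time $n$ differs from the initial sign with probability at most $\frac15$. For this point, $\tv(\delta_{x_0}P^n,\mu)\ge\frac3{10}$. Hence $\tmix(1/4,\delta_{x_0})\ge n+1\ge c/(mh_*)$, which is the claimed bound. \qed

\end{document}
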